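# The Exact Cost of Coupling Proofs for Post-Processed Report Noisy Max

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *coupling strategies* of Albarghouthi and Hsu prove $\varepsilon$-differential privacy by pairing two runs of a program, one sample at a time. For Report Noisy Max on $n$ queries, a strategy improves the composition bound $n\varepsilon/2$ to $\varepsilon$. We show that releasing *less* information can cancel this gain, whatever couplings the strategy uses. Our results hold for every $\varepsilon>0$, for discrete Laplace noise and unbounded integer queries of sensitivity one.

(*i*) If $n$ is even and only the parity of the winning index is released, the program is still $\varepsilon$-private, but the best bound that a strategy proves is exactly $n\varepsilon/2$.

(*ii*) For every function of the winning index, we determine the best bound exactly and attain it with null, shift and choice couplings.

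(*iii*) If a proof for the parity program may split each output into $m$ cases and couple blocks of $w$ consecutive samples ($w$ even and dividing $n$), the best bound is $n\varepsilon/(mw)$, up to an additive $\varepsilon$.

(*iv*) For $6\mid n$, there is a $2\varepsilon$-private one-bit program that costs at least $n\varepsilon/6$, even if the strategy adaptively chooses the common sampling order of the two runs.

## 1 Introduction

Differential privacy is preserved by *post-processing*: any function of a private output is private [8]. Algorithm designers use this fact constantly. They may, for instance, privately select a candidate and then publish only its category.

A verifier sees the whole program, with no indication of where the private part ends. It matters, then, whether a proof technique also survives post-processing. We study this question for coupling strategies [1], the technique behind the first fully automated privacy proof of Report Noisy Max.

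### 1.1 State-of-the-art in Coupling Proofs

**Coupling Strategies.** Barthe et al. [5] verified Report Noisy Max by constructing a separate coupling for each output. Albarghouthi and Hsu [1] recast such proofs as games, allowed costs to depend on the sampled values, and synthesized strategies from a small library of couplings. When synthesis fails, the fault could lie with the solver, the invariants, the library, or the game itself.

**Completeness and Its Limits.** Approximate couplings of entire output distributions characterize privacy [3]. Couplings also yield decision procedures for restricted programs resembling Sparse Vector [9]. On the other hand, Wang et al. [12] observe that LightDP [13] misses the tight bound for Report Noisy Max, whose usual alignment depends on future noise. That observation does not limit coupling strategies, which know the target output in advance and may use arbitrary couplings.

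### 1.2 Our Approach: Solving the Coupling Game

We compute the value of the game for Report Noisy Max followed by any function of the winning index $r\in\{1,\dots,n\}$. All these programs are $\varepsilon$-private, and composition proves $n\varepsilon/2$ for each. For even $n$, three of the values are as follows.

| Released value | Best bound proved by any strategy |
|---|---|
| $r$ | $\varepsilon$ |
| whether $r\le n/2$ | $\lceil 3n/4\rceil\cdot\varepsilon/2$ |
| $r \bmod 2$ | $n\varepsilon/2$ |

The lower bounds allow arbitrary couplings and uncomputable strategies, so no improvement to the solver, the invariants or the library can overcome them. The upper bounds use only the coupling families of [1].

### 1.3 Outline and Contributions

We illustrate the obstruction in §2 and then prove the following.

- Every bounded-cost coupling of two Laplace distributions pays nearly the price of a shift somewhere in any long tail interval (§3).
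- An explicit recurrence gives the optimal cost for every post-processing. It identifies exactly which ones have a winning strategy (§4).
- Case splits and lookahead reduce the cost of the parity program only in proportion to their size (§5).
- Reordering the samples does not repair the method in general (§6).

## 2 Motivation and Illustration

For a function $g$ on $[n]=\{1,\dots,n\}$, let $\mathsf{rnm}_g$ be the following program.

```
for t = 1, ..., n:
    x ~ Lap(q[t])                 // scale 2/ε
    if t = 1 or x > best:  best ← x;  r ← t
return g(r)
```

When $g$ is the identity, a strategy targeting output $j$ adds $2$ to the $j$th noise of the second run. It pays $\varepsilon$ once.

Now take $g(r)=r\bmod 2$ and target the output "even". Suppose the odd queries have very large answers and the even queries have small ones. In the adjacent input, odd answers rise by one and even answers fall by one.

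An adversary lets an odd sample of the first run take the lead at height $x$, and lets the next sample be $x+1$. With unchanged noise, the second run sees $x+1$ followed by $x$, so its leader is odd. The strategy cannot postpone the repair, because the adversary might never change the leader again. It therefore pays $\varepsilon$. The adversary then repeats the attack at a greater height, where that payment is useless. After $n/2$ rounds the strategy has paid $n\varepsilon/2$.

This informal argument considers only shifts. A general coupling can split and merge probability mass, and it can send rare values far away for free. Our proofs show that these abilities do not help.

## 3 Coupling Strategies and Their Cost

### 3.1 Program Model

Fix $\varepsilon>0$ and put $y=\varepsilon/2$. The distribution $\mathrm{Lap}(z)$ gives $x\in\mathbb Z$ probability proportional to $e^{-y|x-z|}$. We call $x-z$ the *noise*. For integers $d\ge0$,

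$$\mathrm{Lap}(z)\big([z+d,\infty)\big)=\mathrm{Lap}(z)\big((-\infty,z-d]\big)=\kappa e^{-yd},\qquad \kappa=\frac1{1+e^{-y}}\in(\tfrac12,1).\tag{1}$$

Inputs $q,q'\in\mathbb Z^n$ are *adjacent* if $|q_t-q_t'|\le1$ for all $t$. Run 1 draws $x_t\sim\mathrm{Lap}(q_t)$, and run 2 draws $x'_t\sim\mathrm{Lap}(q'_t)$. The *leader* of a run is the first index attaining its largest sample so far. The final leader is the *winner*.

### 3.2 The Coupling Game

**Definition 3.1 (Couplings [1]).** Let $\mu,\mu'$ be distributions on a countable set $X$. A set $\Lambda\subseteq X\times X\times\mathbb R_{\ge0}$ is a (*variable approximate*) *coupling* of them if there are sub-distributions $\mu_L,\mu_R$, supported on the pairs occurring in $\Lambda$, such that:

- the first marginal of $\mu_L$ is $\mu$, and the second marginal of $\mu_R$ is at most $\mu'$;
- $\mu_L(x,x')\le e^c\mu_R(x,x')$ for every $(x,x',c)\in\Lambda$.

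We call $\mu_L,\mu_R$ *witnesses*, and we call $(x,x',c)$ a *move* of *cost* $c$.

An injection $\phi$ with $\mu(x)\le e^{c(x)}\mu'(\phi(x))$ and $c(x)\ge0$ gives a coupling. Its witnesses put masses $\mu(x)$ and $\mu'(\phi(x))$ on the pair $(x,\phi(x))$.

The *shift* of a move between $\mathrm{Lap}(z)$ and $\mathrm{Lap}(z')$ is $\sigma=(x'-z')-(x-z)$. The Laplace couplings of [1] are injections of three kinds:

- A *shift coupling* has constant $\sigma$ and cost $y|\sigma|$.
- The *null coupling* is the case $\sigma=0$.
- A *choice coupling* applies a shift when $x$ lies in a given set and is null otherwise, provided the resulting map is injective.

**Definition 3.2 (Cost).** The game is played on adjacent inputs $q,q'$ and a target output $j$. At step $t$, a *strategy* chooses a coupling of $\mathrm{Lap}(q_t)$ and $\mathrm{Lap}(q'_t)$, knowing $q,q',j$ and all earlier moves. An adversary then picks a move of that coupling. A sequence of moves arising in this way is a *position*, and a position with $n$ moves is a *play*.

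The strategy *proves* $C$ if, for all $q,q',j$, every play has total cost at most $C$ and run 2 returns $j$ whenever run 1 does. We write $\operatorname{cost}(P)$ for the infimum of the bounds proved for a program $P$. A strategy is *winning* if it proves $\varepsilon$.

Strategies in [1] see the target and the two current program states, so they are a special case. The strategy in §4.1 is of that kind.

### 3.3 What Every Coupling Must Pay

Our first lemma is a variable-cost form of the standard inequality for approximate liftings [3, 4].

**Lemma 3.3.** *Let $\Lambda$ couple $\mu$ and $\mu'$, and let $T\subseteq X$.*

1. *If all costs are at most $C$, then $\mu_L(X\times T)\le e^C\mu'(T)$.*
2. *Let $G$ be a set of pairs with $\mu_L(G)>0$. If every move with $(x,x')\in G$ has $x'\in T$, then one of these moves costs at least $\log(\mu_L(G)/\mu'(T))$.*

*Proof.* For the first claim, sum $\mu_L\le e^C\mu_R$ over $X\times T$. For the second, put $\theta=\mu_L(G)/\mu'(T)$. If the claim failed, then $\mu_L<\theta\mu_R$ on $G\cap\operatorname{supp}\mu_L$. Summing would give $\mu_L(G)<\theta\mu'(T)$, a contradiction. ∎

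Given $C\ge0$ and $\eta\in(0,1]$, fix integers

$$D\ge\frac{C+1}{y},\qquad H>\frac{2D}{1-e^{-\eta}}.\tag{2}$$

Since $e^{-yH}\le1/(yH)$ and $yD\ge1$, we have $1-2e^{-yH}\ge e^{-\eta}$.

**Lemma 3.4 (Window lemma).** *Let $\Lambda$ couple $\mathrm{Lap}(z)$ and $\mathrm{Lap}(z')$ with all costs at most $C$. Let $I$ be an interval of $H$ integers.*

1. *If $I\subseteq[z,\infty)$, some move has $x\in I$, $c\ge y\sigma-\eta$ and $\sigma\le D$.*
2. *If $I\subseteq(-\infty,z]$, some move has $x\in I$, $c\ge -y\sigma-\eta$ and $\sigma\ge -D$.*

*Proof.* By reflection and translation, it suffices to prove the first claim for $z=z'=0$. Write $\mu=\mathrm{Lap}(0)$. The bound on $\sigma$ follows from the bound on $c$, because $c\le C$.

Suppose every move with $x\in I$ has $c<y\sigma-\eta$. As $c\ge0$, each such move has $x'>x\ge0$. Hence

$$\frac{\mu_L(x,x')}{\mu(x)}\le e^{c-y\sigma}\,\frac{\mu_R(x,x')}{\mu(x')}.$$

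Sum over $x\in I$ and all $x'$. The left side sums to $H$. On the right, $\sum_x\mu_R(x,x')\le\mu(x')$ for each $x'$.

At most $H+D$ values $x'\le\max I+D$ occur, and each contributes at most $e^{-\eta}$. The value $x'=\max I+D+i$, for $i\ge1$, contributes at most $e^{C-y(D+i)}\le e^{-yi}$. Therefore

$$H\le e^{-\eta}(H+D)+1/y\le e^{-\eta}H+2D,$$

contradicting (2). ∎

## 4 Optimal Strategies for Report Noisy Max

Let $A\subseteq[n]$ and $B=[n]\setminus A$. Starting from $v_{n+1}=0$, define by downward recursion

$$u_t(\ell)=\max_{t\le s\le n+1}\big(\ell\cdot|B\cap[t,s)|+v_s\big)\qquad(\ell\in\{0,1,2\}),$$

$$v_t=\begin{cases}\min_{\ell}\big(2-\ell+u_{t+1}(\ell)\big)&\text{if }t\in A,\\ 2+v_{t+2}&\text{if }t\in B\text{ and }t+1\in A,\\ v_{t+1}&\text{otherwise.}\end{cases}$$

Put $v(A)=v_1$. Informally, when an index of $A$ takes the lead, the strategy may underpay by $\ell$ units. It then owes $\ell$ units at each index of $B$, until the adversary starts afresh at step $s$.

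**Theorem 4.1 (Exact cost).** *For every $n$, every $g$ and every $\varepsilon>0$,*

$$\operatorname{cost}(\mathsf{rnm}_g)=\frac\varepsilon2\,\max_j\,v\big(g^{-1}(j)\big).$$

*The infimum is attained using only null, shift and choice couplings.*

**Corollary 4.2.**

1. *For even $n$ and $g(r)=r\bmod2$, the cost is $n\varepsilon/2$.*
2. *For even $n$ and $g(r)=\mathbf 1[r\le n/2]$, the cost is $\lceil3n/4\rceil\varepsilon/2$.*
3. *The program $\mathsf{rnm}_g$ has a winning strategy if and only if each set $g^{-1}(j)$ has at most one element, has at least $n-1$ elements, or is a final segment $\{s,\dots,n\}$.*

Appendix A.1 evaluates the recurrence in these cases. Every solution of the Horn constraints of [1, §5] encodes a winning strategy, so those constraints are unsatisfiable whenever the condition in part 3 fails.

We will use two properties of the recurrence:

$$u_t(0)=v_t\ge v_{t+1},\qquad u_t(\ell)=\max\big(v_t,\ \ell\cdot\mathbf 1[t\in B]+u_{t+1}(\ell)\big).\tag{3}$$

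The second is immediate. The first follows by downward induction. For $t\in A$, every $u_{t+1}(\ell)$ is at least $v_{t+1}$. For $t\in B$ and $t+1\in A$, we have $v_{t+1}\le2+u_{t+2}(0)=v_t$.

### 4.1 The Strategy

Fix $j$ and let $A=g^{-1}(j)$. Let $M$ and $M'$ be the current maxima of the two runs, initially $-\infty$. When run 1's leader is in $A$, define the *lag* to be $\ell=\max(0,M+1-M')$. For $t\in A$, let $\ell_t$ attain the minimum defining $v_t$.

At step $t$, the strategy applies the following shift to the sample $x$ of run 1.

| Row | Step | Leader of run 1 | Shift if $x>M$ | Shift if $x\le M$ |
|---|---|---|---|---|
| 1 | $t\in A$ | in $B$ | $2$ | $0$ |
| 2 | $t\in A$ | in $A$, or none | $2-\ell_t$ | $0$ |
| 3 | $t\in B$ | in $A$ | $0$ | $-\ell$ |
| 4 | $t\in B$ | in $B$, or none | $0$ | $0$ |

Each row defines a strictly increasing map, so it is a null, shift or choice coupling.

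*Proof of the upper bound in Theorem 4.1.* Shifts on $B$ are never positive, so run 2's $B$-samples are at most $M+1$. We maintain this invariant: if run 1's leader is in $A$, then so is run 2's, and $\ell\le2$. At the end of a play, it gives the required implication between outputs.

Let $\beta_t=2+v_{s+1}$, where $s$ is the least element of $A\cap[t,n]$, and let $\beta_t=0$ if there is none. Then $\beta$ is nonincreasing, and $\beta_t=\beta_{t+1}=v_t$ for $t\in B$.

Measure costs in units of $y$. The *budget* before step $t$ is $v_1$ if $t=1$. Afterwards it is $u_t(\ell)$ if run 1's leader is in $A$, and $\beta_t$ otherwise. We check with (3) that each budget covers the current cost plus the next budget.

- *Row 1.* If $x>M$, then $x'\ge x+1>M+1$. Run 2's leader is now in $A$, the lag is $0$, and $2+u_{t+1}(0)=\beta_t$. If $x\le M$, use $\beta_{t+1}\le\beta_t$.
- *Row 2.* Both leaders are in $A$ after the step. If $x>M$, then $x'\ge x+1-\ell_t$, so the new lag is at most $\ell_t$. The requirement is at most $2-\ell_t+u_{t+1}(\ell_t)=v_t$, which the budget covers. If $x\le M$, nothing is paid and the lag does not grow.
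- *Row 3.* If $x\le M$, then $x'\le M+1-\ell\le M'$. Neither leader changes, and $\ell+u_{t+1}(\ell)\le u_t(\ell)$. If $x>M$, use $\beta_{t+1}=v_t\le u_t(\ell)$.
- *Row 4.* Nothing is paid, and $\beta_{t+1}=\beta_t=v_t$.

Every play therefore costs at most $yv_1$. ∎

### 4.2 The Adversary

Suppose a strategy proves $C$. Every position extends to a play, so every move the strategy offers costs at most $C$. Fix a target $j$, let $A=g^{-1}(j)$, and take $\eta,D,H$ as in (2). Put $\lambda_t=t(H+D)$ and $U=\lambda_{n+1}$. We use the inputs

$$(q_t,q'_t)=(0,-1)\ \text{ for }t\in A,\qquad(q_t,q'_t)=(U,U+1)\ \text{ for }t\in B.$$

**Idle Moves.** At an $A$-step, a move is *idle* if $x\le D$ and $x'\le D$. One always exists: $\mu_L(x\le D)>1/2$, whereas $\mu_L(x'>D)\le e^{C-yD}\le e^{-1}$ by Lemma 3.3.

At a $B$-step, a move is *idle* if $x\le0$ and $x$ exceeds no earlier sample of run 1. One exists because Laplace distributions have full support.

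**Lemma 4.3 (Repairs cannot be postponed).** *There is no position at which run 1's leader is in $A$ while run 2's leader is in $B$ with value at least $D$.*

*Proof.* Complete such a position with idle moves. Run 1's leader stays in $A$. No later $A$-sample of run 2 exceeds $D$, so its leader stays in $B$. Then run 1 returns $j$ and run 2 does not. ∎

Call a position before step $t$ *low* if all samples of run 1, and all $A$-samples of run 2, are at most $\lambda_t$. Idle moves preserve lowness.

**Lemma 4.4.** *Every low position before step $t$ has a continuation costing at least $yv_t-(n+1-t)\eta$.*

*Proof.* We use downward induction on $t$. The case $t=n+1$ is trivial.

**Case 1: $t\in A$.** Apply Lemma 3.4(1) to $I=(\lambda_t,\lambda_t+H]$. It gives a move with

$$x'=x-1+\sigma\le\lambda_{t+1},\qquad c\ge y\sigma-\eta.$$

The new position is low, and run 1's leader is $t$, with value $M=x\ge D+1$.

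Set $\ell=2$ if $\sigma\le0$, set $\ell=1$ if $\sigma=1$, and set $\ell=0$ otherwise. Since $c\ge0$, in each case $c\ge y(2-\ell)-\eta$. If $\ell\ge1$, then all $A$-samples of run 2 are at most $M+1-\ell$. This holds for $x'$ by the choice of $\ell$, and for earlier samples because $\lambda_t\le M-1$.

Let $s$ attain the maximum defining $u_{t+1}(\ell)$. If $\ell=0$, idle until step $s$. Otherwise play steps $t+1,\dots,s-1$ as follows.

At $A$-steps, idle. This preserves run 1's leader and the bound $M+1-\ell$.

At a $B$-step, every move with $x\le M$ must have $x'\le M+1-\ell$. A larger $x'$ would exceed both $D$ and all $A$-samples of run 2, contradicting Lemma 4.3. By Lemma 3.3 and (1), some move with $x\le M$ costs at least

$$\log\frac{\mathrm{Lap}(U)\big((-\infty,M]\big)}{\mathrm{Lap}(U+1)\big((-\infty,M+1-\ell]\big)}=y\ell.$$

Take that move.

The position before step $s$ is low, so the induction hypothesis applies there. The total cost is at least

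$$y\big(2-\ell+u_{t+1}(\ell)\big)-(n+2-s)\eta\ \ge\ yv_t-(n+1-t)\eta.$$

**Case 2: $t\in B$ and $t+1\in A$.** Apply Lemma 3.4(2) to $I=(\lambda_t+D,\lambda_{t+1}]$. It gives a move with

$$x'=x+1+\sigma>\lambda_t,\qquad c\ge-y\sigma-\eta.$$

Run 1's leader is now $t$, with value $x$. Run 2's leader is in $B$, with value at least $x'>D$.

Write the moves of step $t+1$ as $(a,a',c')$. By Lemma 4.3, $a>x$ implies $a'>x'$. Let

$$G=\{(a,a'):x<a\le x+H,\ a'\le x+H+D\}.$$

The event $a>x$ has $\mu_L$-mass $\rho=\kappa e^{-y(x+1)}$. The event $a>x+H$ has mass $\rho e^{-yH}$. The event $a'>x+H+D$ has mass at most $\rho e^{-yH}$, by Lemma 3.3. Hence $\mu_L(G)\ge\rho(1-2e^{-yH})\ge\rho e^{-\eta}$.

Apply Lemma 3.3 with $T=(x',\infty)$. Some move in $G$ has

$$c'\ge\log\frac{\rho e^{-\eta}}{\kappa e^{-y(x'+2)}}=y(2+\sigma)-\eta.$$

Thus $c+c'\ge2y-2\eta$. The resulting position is low, since $x+H+D\le\lambda_{t+2}$. Apply the induction hypothesis and $v_t=2+v_{t+2}$.

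**Case 3: otherwise.** Idle, and use $v_t=v_{t+1}$. ∎

*Proof of the lower bound in Theorem 4.1.* The empty position is low, so $C\ge yv(A)-n\eta$. Let $\eta\to0$. ∎

The hard inputs need not be large. For $C\le n\varepsilon/2$, choosing $\eta=\min(1,y)/(2n)$ loses at most $\varepsilon/4$ and allows $U$ to be polynomial in $n$ and $1/\varepsilon$.

### 4.3 Variable Costs Are Needed

Our strategy pays only when the sample falls in a certain range. Such variable costs are the main addition that [1] makes to the couplings of [3]. They can save a linear factor, as we prove in Appendix A.2.

**Proposition 4.5.** *Let $n$ be even and $g(r)=\min(r,n/2+1)$. Then $\mathsf{rnm}_g$ has a winning strategy. However, if a strategy proves $C$ and each of its couplings assigns a single cost to all its moves, then $C\ge n\varepsilon/4$.*

## 5 Case Splits and Lookahead

Two repairs suggest themselves. A verifier could prove privacy of a more informative program and then appeal to post-processing. It could also couple several samples at once. We allow both.

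An *$m$-case refinement* of the parity program draws the same samples $x$ and returns $\gamma(q,x)$. The function $\gamma$ is arbitrary, except that its value must determine the winner's parity, with at most $m$ values for each parity.

Let $n=pw$. A *$w$-block strategy* plays $p$ rounds, each coupling the two product distributions of the next $w$ samples. An ordinary strategy gives a block strategy: fix one cost for each pair, multiply the witnesses, and add the costs.

**Theorem 5.1.** *Let $n=pw$ with $w$ even and $p\ge2$, and let $m\ge1$.*

1. *If a $w$-block strategy proves $C$ for an $m$-case refinement of the parity program, then $C\ge\lceil(p-1)/m\rceil\,\varepsilon$.*
2. *For some $m$-case refinement, a $w$-block strategy proves $\lceil p/m\rceil\,\varepsilon$.*

In particular, an ordinary strategy proves $O(\varepsilon)$ only for refinements with $\Omega(n)$ outputs. The $n$-way split on the winner used in [1, 5] is optimal up to a constant factor.

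An arbitrary $\gamma$ can cut up the intervals used in §4.2. We therefore compose strategies along a long chain of adjacent inputs, so that individual sample vectors become enough to force a cost. Composing approximate couplings is a standard idea [6]. We need the following pointwise version.

**Lemma 5.2.** *Let $\mu^0,\dots,\mu^k$ be distributions with full support on $X$, and let $\Lambda_r$ couple $\mu^{r-1}$ and $\mu^r$. Let $\omega:X\to(0,1]$ have sum at most $1$. For every $x^0\in X$, there are moves $(x^{r-1},x^r,c_r)\in\Lambda_r$ such that*

$$\sum_{r=1}^kc_r\ge\log\frac{\mu^0(x^0)\,\omega(x^k)}{\mu^k(x^k)}.$$

*Proof.* Consider the chains starting at $x^0$ along which all left witnesses are positive. Give each chain the two weights

$$P=\prod_r\frac{\mu^r_L(x^{r-1},x^r)}{\mu^{r-1}(x^{r-1})},\qquad Q=\omega(x^k)\prod_r\frac{\mu^r_R(x^{r-1},x^r)}{\mu^r(x^r)}.$$

Summing out $x^k,\dots,x^1$ in turn gives $\sum P=1$. Enlarging the sum to all starting points, and summing out $x^0,\dots,x^k$ in turn, gives $\sum Q\le1$. So some chain satisfies

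$$1\le\frac PQ\le e^{\sum_r c_r}\,\frac{\mu^k(x^k)}{\mu^0(x^0)\,\omega(x^k)}.\qquad∎$$

*Proof of Theorem 5.1(1).* Fix a positive integer $R\ge2C/y$, and let $k$ be a large integer. Implied constants depend only on $n,\varepsilon,C,R$.

**Inputs and Samples.** Put $L_i=(p+i)Rk$. Let block $b$ of the input $q^0$ be $(L_b,0,\dots,0)$. For $1\le r\le k$, obtain $q^r$ from $q^0$ by adding $r$ at odd indices and subtracting $r$ at even indices. Consecutive inputs are adjacent.

For $1\le i<p$, define a sample vector $\xi_i$ whose block $b$ is

$$(L_b,\,L_b+1,\,0,\dots,0)\ \text{ if }b\le i,\qquad(L_i,\,0,\dots,0)\ \text{ if }b>i.$$

Each $\xi_i$ has an even winner. Hence there are a value $j$ and a set $S$ of at least $\lceil(p-1)/m\rceil$ indices such that $\gamma(q^0,\xi_i)=j$ for all $i\in S$.

**Playing $k$ Games Together.** Fix $i\in S$. Play the games $(q^{r-1},q^r,j)$ simultaneously, identifying the second run of each with the first run of the next. Give the run on $q^0$ the samples $\xi_i$.

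In each round, choose the $k$ moves by Lemma 5.2, using a fixed rule that depends only on the history and the current block of $\xi_i$. Take

$$\omega=\prod_{t}\frac1{3(1+|\zeta_t|)^2},$$

where $\zeta_t$ ranges over the block's noises in the last run. This is allowed because $\sum_{\zeta\in\mathbb Z}(1+|\zeta|)^{-2}<3$.

Let $c_b$ be the combined cost of round $b$, so that $\sum_bc_b\le kC\le yRk/2$. Let $\nu_b$ and $\nu'_b$ be the $\ell_1$-norms of block $b$'s noise in the first and last runs. Lemma 5.2 gives

$$c_b\ge y(\nu'_b-\nu_b)-w\log\big(3(1+\nu'_b)^2\big).$$

Both $c_b$ and $\nu_b$ are $O(k)$, so $\nu'_b=O(k)$ as well. It follows that

$$\nu'_b\le\nu_b+c_b/y+O(\log k).\tag{4}$$

**Round $i$ Is Expensive.** All runs return $j$, so the last run has an even winner. By construction,

$$\nu_i=L_i+1,\qquad\nu_{i+1}=Rk,\qquad\nu_b\le L_i-Rk+1\ \text{ for }b\ne i.$$

Inequality (4) now gives two facts about the last run:

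- Every even-indexed sample outside block $i$ is at most $L_i-Rk/2-k+O(\log k)$.
- The first sample of block $i+1$ is at least $L_i-Rk/2+k-O(\log k)$.

For large $k$, the winner therefore lies in block $i$. Its sample has mean $-k$ and beats a sample of mean $L_i+k$ in the same block. Thus $\nu'_i\ge L_i+2k$, and (4) yields $c_i\ge k\varepsilon-O(\log k)$.

**Adding the Rounds.** Let $i^*=\max S$. For each $i\in S$, the vectors $\xi_i$ and $\xi_{i^*}$ agree through block $i$, so they produce the same moves in round $i$. Summing along the plays for $\xi_{i^*}$ gives

$$kC\ge|S|\big(k\varepsilon-O(\log k)\big).$$

Divide by $k$ and let $k\to\infty$. ∎

*Proof of Theorem 5.1(2).* Divide the blocks into at most $m$ groups of at most $\lceil p/m\rceil$ blocks each. Let $\gamma$ return the winner's parity and group, and let $A$ be the set of indices giving the target value.

In each round, if run 1's leader after the block is an index of $A$ in that block, shift this coordinate by $2$ at cost $\varepsilon$. Leave all other noises unchanged. Raising a leader keeps it the leader, so this map on noise vectors is injective. At most $\lceil p/m\rceil$ rounds incur a cost.

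If run 1's winner is $t\in A$, then $x'_t\ge x_t+1$, while $x'_s\le x_s+1$ for every $s\notin A$. So $t$ still beats each such $s$ in run 2, including under the tie-breaking rule. ∎

## 6 Reordering the Samples

For $\mathsf{rnm}_g$ there is a third repair. A verifier can move the samples in $A$ to the end and pay once, when one of them first takes the lead. This repair fails when a single output calls for two opposite orders.

Let $A$ and $B$ be the first and second halves of $[n]$. The program $\mathsf{range}$ draws the same $n$ samples. It returns $1$ if

$$\max_A x\ge\max_B x\quad\text{or}\quad\min_B x\le\min_A x,$$

and $0$ otherwise. A *reordering strategy* chooses at each position which unused index both runs sample next.

**Theorem 6.1.** *Let $6\mid n$. The program $\mathsf{range}$ is $2\varepsilon$-differentially private. If a reordering strategy proves $C$ for it, then $C\ge n\varepsilon/6$.*

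In the proof (Appendix A.3), the adversary keeps both ways of returning $1$ open and exploits the first one for which the strategy declines to pay.

## 7 Related Work

**Coupling Proofs of Privacy.** The game and the variable-cost choice coupling are due to Albarghouthi and Hsu [1], who build on [3, 5, 13]. The shift-by-two argument in our upper bounds is the usual one for Report Noisy Max [5]. Hsu [10] compares variable and constant costs informally; Proposition 4.5 separates them within the strategy game.

The closest antecedent of our lower bounds is the observation of Wang et al. [12] described in §1.1. Their shadow execution revises earlier alignments, so it falls outside Definition 3.2 and our bounds do not apply to it. We know of no published exact cost or linear lower bound for arbitrary coupling strategies on these programs.

**Limits of Stepwise Reasoning.** Incompleteness alone is not surprising. Bisimulation metrics give upper bounds on privacy loss that need not be tight [7]. Kumar and Ramesh [11] showed that Markovian couplings cannot establish rapid mixing of the Jerrum–Sinclair chain, and our results are in that spirit. The undecidability of privacy [2] is a different obstacle, since our bounds hold for fixed $n$ and uncomputable strategies.

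## 8 Conclusions and Future Work

On post-processings of Report Noisy Max, the coupling library of Albarghouthi and Hsu cannot be improved. The game itself, however, can do exactly as badly as composition. For the parity program, recovering $O(\varepsilon)$ through case splits and lookahead requires their product to be linear in $n$.

Our bounds concern specific programs, and do not exclude other implementations with cheaper proofs. They also use nonnegative costs and a budget that must hold on very unlikely plays. We leave open the optimal costs when a strategy may discard probability $\delta>0$, and when case splits are combined with reordering.

## A Omitted Proofs

### A.1 Proof of Corollary 4.2

Downward induction, taking $\ell=0$ and $\ell=2$ respectively, gives

$$v_t\le2|A\cap[t,n]|,\qquad v_t\le2|B\cap[t,n]|.\tag{5}$$

If $A$ is a final segment, then $v_t=0$ on $A$, and so $v(A)\le2$.

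**Part 1.** Let $A$ be the even indices. Then $v_t=2+v_{t+2}$ for odd $t$, so $v(A)=n$. The odd indices have value at most $n$, by (5).

**Part 2.** Let $h=n/2$ and $A=[h]$. Then $v_t=0$ for $t>h$, and $u_{t+1}(\ell)=\max(v_{t+1},\ell h)$ for $t\le h$. A downward step therefore adds $2$ when $v_{t+1}<h$, and adds $1$ when $h\le v_{t+1}<2h$.

Exactly $\lceil h/2\rceil$ of the $h$ steps add $2$. Hence $v(A)=h+\lceil h/2\rceil=\lceil3n/4\rceil\ge2$. The other half is a final segment.

**Part 3.** Sufficiency follows from (5) and the remark after it.

For necessity, observe that $v_t\ge2$ whenever $[t,n]$ meets both $A$ and $B$. Indeed, some consecutive indices $s,s+1\ge t$ lie in different sets. If $s\in B$, then $v_s\ge2$ by definition. If $s\in A$, then $u_{s+1}(\ell)\ge\ell$, so again $v_s\ge2$.

Now suppose $|A|,|B|\ge2$ and $A$ is not a final segment. Put $s=\min A$. Then $[s+1,n]$ meets both sets. If $s>1$, we get $v_1=2+v_{s+1}\ge4$. If $s=1$, then $u_2(\ell)\ge\max(2,2\ell)$, so $v_1\ge3$. In both cases the cost exceeds $\varepsilon$. ∎

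### A.2 Proof of Proposition 4.5

A winning strategy exists by Corollary 4.2(3). For the lower bound, use the setting of §4.2 with $A$ the second half of $[n]$.

At steps $t=1,2,\dots,n/2$, take the move given by Lemma 3.4(2) for $I=(\lambda_t+D,\lambda_{t+1}]$. If all these moves have $\sigma\le-1$, they cost at least $(n/2)(y-\eta)$ in total.

Otherwise stop after the first move with $\sigma\ge0$, and idle from then on. Let $x$ be run 1's sample in that move. Before each $A$-step, run 1 has maximum $x$, and run 2 has a leader in $B$ of value at least $x+1$.

By Lemma 4.3, every move $(a,a',c)$ with $a>x$ has $a'>x+1$. By Lemma 3.3 and (1), one of these moves costs at least $2y$. The idle move has the same cost, so the $A$-steps cost at least $ny$ in total.

Letting $\eta\to0$ gives $C\ge ny/2=n\varepsilon/4$. ∎

### A.3 Proof of Theorem 6.1

**Privacy.** Let $i$ be the first index attaining the maximum, and let $i'$ be the last index attaining the minimum. These indices are distinct, and they determine the output.

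For a fixed pair $(i,i')$, add $2$ to noise $i$ and subtract $2$ from noise $i'$. This translation sends every noise vector producing $(i,i')$ on $q$ to one producing $(i,i')$ on an adjacent $q'$. It changes probabilities by a factor of at most $e^{4y}=e^{2\varepsilon}$.

**The Opening.** Target the output $1$, and take $\eta,D,H,\lambda_t,U$ as in §4.2. Use the inputs $(q_t,q'_t)=(-U,-U-1)$ on $A$ and $(U,U+1)$ on $B$.

At step $t\le n/3$, let $I=(\lambda_t,\lambda_t+H]$. If the strategy selects an index of $A$, take the move of Lemma 3.4(1) for $I$, and call it *paid* if $\sigma\ge1$. If it selects an index of $B$, take the move of Lemma 3.4(2) for $-I$, and call it *paid* if $\sigma\le-1$. If all $n/3$ moves are paid, then $C\ge(n/3)(y-\eta)$.

Otherwise stop after the first unpaid move. Negating all values and exchanging $A$ with $B$ preserves the setting, so we may assume this is an $A$-move. Let $M>0$ be its run-1 sample, and put $F=D-U$. The bounds on $\sigma$ in Lemma 3.4 give three properties:

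- Run 1's maximum is $M$, and it is attained in $A$.
- Run 2's $A$-samples are at most $M-1$.
- Run 2's $B$-samples exceed $F$.

At least $n/6$ indices of each kind remain.

**The Continuation.** Call an $A$-move *safe* if $x,x'\le F$, and call a $B$-move *safe* if $x\le M$ and $x'>F$. Safe moves preserve the three properties.

Safe $A$-moves exist by the argument for idle moves, translated by $-U$. At a $B$-step, the event $x\le M$ has $\mu_L$-mass $\rho=\kappa e^{-y(U-M)}$. The event $x'\le F$ has mass at most $\rho e^{C-y(U-D)}\le\rho e^{-yH}$. So safe $B$-moves have mass at least $\rho e^{-\eta}$.

After any safe continuation, run 1 returns $1$, and run 2 has $\min_Ax'\le F<\min_Bx'$. Run 2 must also return $1$, so $\max_Bx'\le\max_Ax'\le M-1$.

Every safe $B$-move extends to a safe continuation, so every such move has $x'\le M-1$. By Lemma 3.3, one of them costs at least

$$\log\frac{\rho e^{-\eta}}{\kappa e^{-y(U+2-M)}}=2y-\eta.$$

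Taking such a move at every remaining $B$-step gives $C\ge(n/6)(2y-\eta)$.

In both cases $C\ge ny/3-n\eta/3$. Letting $\eta\to0$ gives $C\ge n\varepsilon/6$. ∎
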